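# The Memory Cost of Stability in Solving Linear Equations on Double-Layered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the double-layered framework of Wang, Mou and Anderson, a consistent $m\times n$ linear equation is solved exponentially fast by $mn$ agents, each knowing two scalars and controlling two scalar states. This paper asks how far the number of states can be reduced by nonlinear, time-invariant, locally Lipschitz updates, for $m,n\ge2$. First, if the cluster graph is complete, one scalar state per agent gives exponential convergence from every initial state for every consistent equation. Second, for square equations no other cluster graph permits this. Third, the saving disappears when stability is required. If all equilibria are isolated and Lyapunov stable, or if the updates are continuously differentiable and all equilibria are exponentially semistable, then at most one agent can have a single state. The network then needs at least $2mn-1$ states, whatever its communication pattern. This number is attained for nonsingular square equations with all-to-all communication.

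## 1 Introduction

Consensus-based solvers for $Ax=b$ give each agent some rows of the equation and a copy of the whole unknown vector [1]. Wang, Mou and Anderson [2], [3] removed both requirements by assigning consensus to one layer of a network and conservation to another. In their finest partition, an agent knows one entry of $A$ and one share of an entry of $b$, and controls two scalar states. Later work obtained least squares solutions with three scalar states per agent [4], allowed more general assignments of blocks [5], and shortened messages by scheduling [6]. We ask whether the second state in [2] is needed.

The closest impossibility result known to us is that of Sundararajan, Van Scoy and Lessard [7, Corollary 6]. It excludes single-state algorithms for distributed optimization whose updates are linear and identical across agents. In mathematical economics, Mount and Reiter [8] bounded the dimension of the messages needed to verify an equilibrium, and [9]–[11] studied what more is needed for a locally stable adjustment process. Our question is of that kind. The exchange argument in Lemma 1 and the dimension count in Theorem 2 follow that literature.

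For nonlinear time-invariant updates, the answer depends on whether one asks for convergence or for stability.

- When the cluster graph is complete, one state per agent gives exponential convergence for every consistent equation and every initial state. The graphs inside the clusters may be any connected graphs (Theorem 1).
- When $m=n$, one state per agent is possible only if the cluster graph is complete (Theorem 2).
- Under either of the stability conditions (S1) and (S2) defined below, all agents but at most one need two states. This holds even if every agent sees the whole network state and the other agents have arbitrarily many states (Theorem 3).

The algorithm of [2] satisfies (S2). Within that class it is therefore optimal on every connected network, up to one scalar in the entire network.

The one-state algorithm searches a countable family of linear systems, an idea from universal adaptive control [12], [13]. Such controllers keep an additional variable to record the progress of the search. Here there is no room for one, so each agent's only state must record that progress and carry the computation as well. The construction is an existence result, and we give no bound on its transient.

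Section 2 defines the class of algorithms. Section 3 treats convergence, Section 4 treats stability, and Section 5 lists the remaining questions. The lemmas are proved in Section 6.

*Notation:* $M'$ is the transpose of $M$, $\mathbf 1$ is a vector of ones, and $[u]_+=\max\{u,0\}$. Vector inequalities are componentwise, and $\operatorname{sign}0=0$.

## 2 Problem formulation

Let $m,n\ge2$ and $N=mn$. There are $m$ clusters of $n$ agents each, and $k=(i,j)$ denotes agent $j$ of cluster $i$. The cluster graph $\mathbb G$ has neighbor sets $\mathcal N_i\ni i$. The graph $\mathbb G_i$ inside cluster $i$ has neighbor sets $\mathcal N_{ij}\ni j$. All these graphs are connected and bidirectional. As in [2, Section 3], agent $k=(i,j)$ hears the agents in
$$\mathcal V_k=\{(i,l):l\in\mathcal N_{ij}\}\cup\{(l,j):l\in\mathcal N_i\}.$$

Agent $k$ knows two real numbers $a_k,b_k$. Together these form an *instance*, whose equation $Ax=b$ has $A=[a_{ij}]$ and $i$th right-hand side $\sum_jb_{ij}$. We write $\bar b=\operatorname{col}\{b_k\}\in\mathbb R^N$.

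An *algorithm* gives agent $k$ a state $s_k\in\mathbb R^{d_k}$, an update and a scalar estimate:
$$\dot s_k=f_k(a_k,b_k,s),\qquad x_k=h_k(a_k,b_k,s).$$
Here $s=\operatorname{col}\{s_k\}\in\mathbb R^d$ with $d=\sum_kd_k$. Each $f_k$ is locally Lipschitz jointly in all its arguments, while $h_k$ is arbitrary. These maps may be designed with knowledge of the graphs. The algorithm is *distributed* if $f_k$ and $h_k$ use only the states $s_l$ with $l\in\mathcal V_k$.

An algorithm *solves* an instance if, from every initial state, $s(t)$ converges and every $x_{ij}(t)$ converges to $x_j^*$ for some solution $x^*$ of $Ax=b$, with errors $O(e^{-\lambda t})$ as $t\to\infty$. The rate $\lambda>0$ may depend on the instance and on the initial state. In particular, the estimates at every equilibrium form a solution.

We consider two stability conditions.

**(S1)** Every equilibrium is isolated and Lyapunov stable.

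**(S2)** The maps $f_k$ are $C^1$, and every equilibrium $s^*$ is exponentially semistable. That is, there are $C,\lambda>0$ such that, for all $s(0)$ near $s^*$,
$$\|s(t)-s(\infty)\|\le Ce^{-\lambda t}\|s(0)-s^*\|,\qquad t\ge0. \tag{1}$$

Condition (S2) allows a continuum of equilibria. By [2, Lemma 1 and the proof of Theorem 1], the algorithm of [2] solves every consistent instance and satisfies (S2), with $d_k=2$ for all $k$. The **problem** is to find how small the $d_k$ can be, with and without stability.

Both of our lower bounds start from the following fact.

**Lemma 1.** *Suppose an algorithm solves two instances that differ only in the data of agent $k=(i,j)$, which are $(a_k,b_k)$ in the first and $(\tilde a,\tilde b)$ in the second. Let $s$ be an equilibrium of the first, with estimates forming the solution $x$. If $f_k(\tilde a,\tilde b,s)=0$, then*
$$\tilde b=b_k+(\tilde a-a_k)x_j .$$

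## 3 Convergence with One State per Agent

In Sections 3.1 and 3.2 the graph $\mathbb G$ is complete, so agents in the same column hear one another.

### 3.1 The Update

We keep the conservation residual of [2], but replace the consensus state by a weighted sum along each column.

A *stage* is a tuple $\pi=(\hat A,\delta,p,\tau,g)$ with rational entries. Here $\hat A$ is $m\times n$, $\delta>0$, and $p,\tau,g$ are $N$-vectors with $\tau_k\ne0$ and $g_k>0$. Put $T=\operatorname{diag}\{\tau_k\}$. For $y\in\mathbb R^N$, set $z=p+Ty$ and define
$$x_j^\pi(y)=-\sum_{i=1}^m\hat a_{ij}z_{ij},\qquad 
e_{ij}^\pi(y)=a_{ij}x_j^\pi(y)-b_{ij}-\sum_{l\in\mathcal N_{ij}}(z_{ij}-z_{il}).$$
Summing within each cluster shows that
$$e^\pi(y)=0\quad\Longrightarrow\quad Ax^\pi(y)=b. \tag{2}$$

Let $L$ be the block diagonal matrix of the Laplacians of the $\mathbb G_i$, and define $B_A\in\mathbb R^{N\times n}$ by $(B_Ax)_{ij}=a_{ij}x_j$. In compact form,
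$$e^\pi=-H(A,\hat A)z-\bar b,\qquad H(A,\hat A)=B_AB_{\hat A}'+L. \tag{3}$$

A stage *accepts* a matrix $A$ if $|a_k-\hat a_k|\le\delta$ for all $k$. It is *admissible* if
$$H(A,\hat A)Ty\ne0\quad\text{for every accepted }A\text{ and every nonzero }y\ge0. \tag{4}$$
There are countably many admissible stages, and Lemma 2 below shows that some exist. Fix a sequence $\pi_1,\pi_2,\dots$ of admissible stages in which each occurs infinitely often. This sequence does not depend on the instance. A superscript $\ell$ will refer to $\pi_\ell$.

Two continuous piecewise linear functions place the stages along the real line. The staircase $\psi$ equals $4$ on $(-\infty,5]$, equals $4\ell$ on $[4\ell-1,4\ell+1]$ for $\ell\ge1$, and is affine in between. Thus
$$\psi(u)\le u\iff u\in[4\ell,4\ell+2]\text{ for some }\ell\ge1. \tag{5}$$
The cutoff $\chi$ equals $1$ on $[-\frac12,\frac52]$, vanishes outside $(-1,3)$, and is affine in between.

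Agent $k=(i,j)$ controls one scalar $s_k$, with update and estimate
$$\begin{aligned}
\dot s_k={}&\Big[\max_{l\in\mathcal V_k}\psi(s_l)-s_k\Big]_+\\
&+\sum_{\ell\ge1}\frac{\chi(s_k-4\ell)}{\ell}\min\Big\{1,\;g_k^\ell\,|e_k^\ell(s-4\ell\mathbf 1)|+\big[|a_k-\hat a_k^\ell|-\delta^\ell\big]_+\Big\},
\end{aligned}\tag{6}$$
$$x_k=\sum_{\ell\ge1}\chi(s_k-4\ell)\,x_j^\ell(s-4\ell\mathbf 1). \tag{7}$$
At most one term of each sum is nonzero. The algorithm is distributed, and both (6) and (7) are locally Lipschitz.

No state ever decreases. The first line of (6) moves an agent across the gaps between stages and pulls it to the stage of its most advanced neighbor. The second line keeps it moving until its residual vanishes in a stage that accepts its coefficient.

### 3.2 Main result

An increasing state cannot correct an overshoot. We therefore need a stage in which no residual ever changes sign.

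**Lemma 2.** *For every consistent instance there are an admissible stage $\pi$ accepting $A$ and a number $\varepsilon\in(0,\frac12]$ with the following property. Every solution of*
$$\dot y_k=g_k|e_k^\pi(y)|\ \text{ for all }k,\qquad y(0)\in[-\varepsilon,\varepsilon]^N, \tag{8}$$
*satisfies $y_k(t)\le1$ and $0<g_k|e_k^\pi(y(t))|\le1$ for all $k$ and all $t\ge0$.*

The proof, in the Appendix, rests on the real spectrum of the conservation dynamics, a feature also used in [2].

**Theorem 1.** *Suppose $\mathbb G$ is complete and all $\mathbb G_i$ are connected and bidirectional. Then the distributed algorithm (6)–(7), which has one scalar state per agent, solves every consistent instance.*

**Proof of Theorem 1:** The right-hand side of (6) grows at most linearly, so trajectories exist for all $t\ge0$.

We first prove that every trajectory is bounded. Suppose one is not, and take $\pi$ and $\varepsilon$ from Lemma 2. Let $\gamma>0$ be the minimum of $g_k|e_k^\pi(y)|$ over all $k$ and all $y\in[-\varepsilon,\varepsilon]^N$. Choose a large $\ell$ with $\pi_\ell=\pi$, and put
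$$c=4\ell,\qquad R=c-\min_ks_k(0).$$
We may assume $\max_ks_k(0)<c-1$. Let $t_0$ be the first time at which some coordinate reaches $c-1$.

As long as all coordinates are at most $c+1$, all values $\psi(s_l)$ are at most $c$. A coordinate in $[c,c+1]$ then has speed at most $1/\ell$. Hence
$$s(t)\le(c+\varepsilon)\mathbf 1\qquad\text{for }t\le t_0+\varepsilon\ell. \tag{9}$$

Once an agent in $\mathcal V_k$ has reached $c-1$, we have $\dot s_k\ge c-s_k$ from then on. So $s_k$ reaches $c-1$ within time $\log R$. By connectivity, all coordinates are at least $c-\varepsilon$ at time
$$t_1=t_0+N\log R+\log(1/\varepsilon).$$
For $t_1\le t\le t_0+\varepsilon\ell$, (9) and the definition of $\gamma$ give $\dot s_k\ge c-s_k+\gamma/\ell$. All coordinates are therefore at least $c$ at time
$$t_2=t_1+\log(1+\varepsilon\ell/\gamma),$$
provided $t_2\le t_0+\varepsilon\ell$. This holds for large $\ell$, because $t_2-t_0=O(\log\ell)$.

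Thus $y(0):=s(t_2)-c\mathbf 1$ lies in $[0,\varepsilon]^N$. The solution $y$ of (8) from this point stays in $[0,1]^N$. Along the curve $c\mathbf 1+y((t-t_2)/\ell)$, the first line of (6) vanishes and the second equals $g_k|e_k^\pi|/\ell$. This curve therefore solves (6), and by uniqueness it equals $s(t)$ for $t\ge t_2$. This contradicts unboundedness.

Second, we identify the limit. Being bounded and nondecreasing, $s(t)$ converges to an equilibrium $s^*$, at which both lines of (6) vanish. By (5), $s_k^*\in[4\ell_k,4\ell_k+2]$ for some $\ell_k$. For $l\in\mathcal V_k$ we have $4\ell_l\le\psi(s_l^*)\le s_k^*$, so $\ell_l\le\ell_k$. By connectivity, all $\ell_k$ have a common value $\ell$. The second line of (6) now shows that $\pi_\ell$ accepts $A$ and that $e^\ell(s^*-4\ell\mathbf 1)=0$. By (2), the estimates at $s^*$ form a solution.

Third, we establish the rate. The final stage need not be the one from Lemma 2, but it is admissible. Put $u(t)=s^*-s(t)\ge0$. By (3),
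$$e^\ell(s-4\ell\mathbf 1)=H(A,\hat A^\ell)T^\ell u .$$
For large $t$, each cutoff $\chi(s_k-4\ell)$ equals $1$ and each minimum in that term of (6) is attained by its second argument. By (4) and compactness of the unit simplex, there is $\lambda>0$ with
$$\frac{d}{dt}\mathbf 1'u\le-\frac1\ell\sum_kg_k^\ell\big|(H(A,\hat A^\ell)T^\ell u)_k\big|\le-\lambda\,\mathbf 1'u .$$
So $s(t)$ converges exponentially. The estimates (7) are affine near $s^*$, so they do too. ∎

### 3.3 The cluster graph

For square equations, the assumption on $\mathbb G$ cannot be weakened.

**Theorem 2.** *Let $m=n$ and fix a nonsingular $A$. If a distributed algorithm with one scalar state per agent solves every instance with this matrix, then $\mathbb G$ is complete.*

**Proof of Theorem 2:** Start the algorithm at $s(0)=0$. For each positive integer $q$, consider the set of $\bar b\in\mathbb R^N$ for which
$$\|s(t)-s(t')\|\le qe^{-t/q}\qquad\text{whenever }t'\ge t\ge0 .$$
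These sets are closed, by continuous dependence on parameters, and they cover $\mathbb R^N$. By Baire's theorem, one of them contains an open ball. On that ball the map $\bar b\mapsto s(\infty)$ is a uniform limit of continuous maps, and it is injective by Lemma 1.

By invariance of domain, its image contains an open box $\Omega\subset\mathbb R^N$ on which it has a continuous inverse $\bar b(s)$. Let $x(s)$ be the solution of the corresponding equation.

If $s,\tilde s\in\Omega$ agree on $\mathcal V_k$, then $f_k(a_k,b_k(\tilde s),s)=0$, and Lemma 1 gives $b_k(\tilde s)=b_k(s)$. Thus $b_k(s)$ depends only on the states heard by agent $k=(i,j)$. The same is then true of $x_j(s)=h_k(a_k,b_k(s),s)$.

Suppose $i_0\notin\mathcal N_{i_1}$. No agent of cluster $i_1$ hears cluster $i_0$. Hence $x(s)$, and with it every row sum $\sum_jb_{ij}(s)=(Ax(s))_i$, is independent of the states of cluster $i_0$.

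In a cluster $i\ne i_0$, only agent $(i,j)$ can hear $s_{i_0j}$. So $b_{il}(s)$ is independent of $s_{i_0j}$ for $l\ne j$, and by the row sum so is $b_{ij}(s)$. Varying the $n$ states of cluster $i_0$ therefore changes only $b_{i_01},\dots,b_{i_0n}$, and preserves their sum. This gives a continuous injection of an open subset of $\mathbb R^n$ into $\mathbb R^{n-1}$, contradicting invariance of domain. ∎

## 4 Stability and Two States per Agent

We now place no restriction on communication. The plan is to show that two single-state agents force one state to be an equilibrium for two coefficient blocks whose determinants have opposite signs. That equilibrium cannot be stable for both.

### 4.1 The Test Equations

Choose two agents, relabel them $1$ and $2$, and write their data as $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$. Select two rows and two columns of $A$ containing both agents. According as the agents share a row, share a column, or share neither, let the selected submatrix be, after reordering,
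$$M(\alpha)=\begin{bmatrix}\alpha_1&\alpha_2\\-1&1\end{bmatrix},\qquad
\begin{bmatrix}\alpha_1&-1\\\alpha_2&1\end{bmatrix},\qquad\text{or}\qquad
\begin{bmatrix}\alpha_1&1\\-1&\alpha_2\end{bmatrix}.$$
Set all other entries in those rows and columns to zero. Fill the complementary block, if there is one, with a fixed matrix of full rank. Set all other $b_k$ to zero. Denote this instance by $[\alpha,\beta]$.

Put $\Delta(\alpha)=\det M(\alpha)$ and $\mathcal I=(-1,\infty)$. If $\Delta(\alpha)\ne0$, the instance is consistent and $A$ has full rank. In all three cases,
$$\Delta(t,1)=\Delta(1,t)=1+t>0\quad(t\in\mathcal I),\qquad \Delta(\alpha^-)<0\ \text{ for some }\alpha^-\in\mathcal I^2. \tag{10}$$
One can take $\alpha^-=(-\frac12,-\frac12)$ in the first two cases and $(-\frac12,3)$ in the third.

Let $P$ and $Q$ be the $2\times2$ matrices whose $k$th columns are the unit vectors of the row and of the column of agent $k$ in $M$, respectively. Then $M(\alpha)=M(\mathbf 1)+P\operatorname{diag}(\alpha-\mathbf 1)Q'$. In any solution of $[\mathbf 1,\beta]$, the unknown in the column of agent $k$ equals $(Q'M(\mathbf 1)^{-1}P\beta)_k$. Define
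$$\Lambda(\alpha)=I_2+\operatorname{diag}(\alpha-\mathbf 1)\,Q'M(\mathbf 1)^{-1}P .$$
Row $k$ of $\Lambda(\alpha)$ depends only on $\alpha_k$. The identity $\det(I+XY)=\det(I+YX)$ gives
$$\det\Lambda(\alpha)=\Delta(\alpha)/2. \tag{11}$$

Suppose an algorithm with $d_1=d_2=1$ solves all test instances with $\Delta(\alpha)\ne0$. The updates of the remaining agents form a fixed map $f_0:\mathbb R^d\to\mathbb R^{d-2}$. Let $Z=f_0^{-1}(0)$.

If $s^*$ is an equilibrium of $[\mathbf 1,\beta^*]$, Lemma 1 shows that $t\mapsto f_k(1,t,s^*)$ vanishes only at $t=\beta_k^*$. In particular, $s^*$ determines $\beta^*$. Call $s^*$ *two-sided* if this function takes both signs for each of $k=1,2$. Write $F_\alpha$ for the vector field of the instance $[\alpha,\Lambda(\alpha)\beta^*]$.

### 4.2 Main result

Two lemmas prepare the theorem.

**Lemma 3.** *Let $s^*$ be a two-sided equilibrium of $[\mathbf 1,\beta^*]$. There are signs $\omega_1,\omega_2\in\{-1,1\}$, a closed ball $U$ centered at $s^*$, and a continuous map $\beta:Z\cap U\to\mathbb R^2$ such that every $s\in Z\cap U$ is an equilibrium of $[\mathbf 1,\beta(s)]$ and satisfies*
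$$\operatorname{sign}\,(F_\alpha(s))_k=\omega_k\operatorname{sign}\big(\Lambda(\alpha)(\beta^*-\beta(s))\big)_k,\qquad k=1,2,\quad\alpha\in\mathcal I^2. \tag{12}$$
*In particular, $F_\alpha(s^*)=0$ for all $\alpha\in\mathcal I^2$.*

**Lemma 4.** *Let $s^*$ be an equilibrium of a $C^1$ vector field on $\mathbb R^d$ satisfying (1), and let the Jacobian $J$ at $s^*$ have rank $\rho$. Then the sum of the principal $\rho\times\rho$ minors of $-J$ is positive, and the equilibria near $s^*$ form a $C^1$ manifold of dimension $d-\rho$.*

We also use the following index theorem [14, §52]. At an asymptotically stable equilibrium of a locally Lipschitz vector field on $\mathbb R^d$, the Brouwer degree of the field on a small surrounding ball is $(-1)^d$.

**Theorem 3.** *Let $m,n\ge2$. Suppose an algorithm, not necessarily distributed, solves all consistent instances with $\operatorname{rank}A=\min\{m,n\}$. Suppose also that (S1) holds for all these instances, or that (S2) holds for all of them. Then $d_k\ge1$ for every agent, and $d_k=1$ for at most one agent. Consequently $d\ge2mn-1$.*

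**Proof of Theorem 3:** If some agent has no state, call it agent $1$. The condition $f_1=0$ is then empty, and Lemma 1 applied to $[\mathbf 1,(0,0)]$ and $[\mathbf 1,(1,0)]$ gives $1=0$. It remains to derive a contradiction from $d_1=d_2=1$.

**Case (S1).** All trajectories converge, so an isolated Lyapunov stable equilibrium is asymptotically stable. The domains of attraction are disjoint open sets covering $\mathbb R^d$. Hence each instance has exactly one equilibrium, and its degree is $(-1)^d$.

We first show that the equilibrium $s^*$ of $[\mathbf 1,0]$ is two-sided. Let $\sigma(t)$ be the equilibrium of $[\mathbf 1,(t,0)]$. It is continuous in $t$, since a zero of nonzero degree persists under small perturbations. By Lemma 1, the continuous function
$$\Phi(t,t')=f_1(1,t,\sigma(t'))$$
vanishes exactly on the diagonal.

Suppose $\Phi(\cdot,0)$ does not take both signs. Then $\Phi$ has the same sign on both sides of the diagonal. Say it is positive, the other case being symmetric. Since the degree at $s^*$ is nonzero, there are points $s_\nu\to s^*$ with
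$$f_1(1,0,s_\nu)<0,\qquad f_2(1,0,s_\nu)=0,\qquad f_0(s_\nu)=0 .$$
Also $f_1(1,1,s_\nu)\to\Phi(1,0)>0$. So for large $\nu$ there is $t_\nu$ with $f_1(1,t_\nu,s_\nu)=0$. Then $s_\nu=\sigma(t_\nu)$ and $\Phi(0,t_\nu)<0$, a contradiction. The same argument applies to agent $2$.

Now apply Lemma 3, and extend $\beta^*-\beta(\cdot)$ from $Z\cap U$ to a continuous map $u:U\to\mathbb R^2$ by Tietze's theorem. For $\alpha\in\{\mathbf 1,\alpha^-\}$, consider the straight-line homotopy from $F_\alpha$ to
$$\operatorname{col}\{\operatorname{diag}(\omega)\Lambda(\alpha)u,\ f_0\}.$$
Any zero of this homotopy in $U$ lies in $Z$. By (12) it is then a zero of $F_\alpha$, so it equals $s^*$. Homotopy invariance and (11) yield
$$(-1)^d=\omega_1\omega_2\,\operatorname{sign}\Delta(\alpha)\,\deg(\operatorname{col}\{u,f_0\},U).$$
By (10), this cannot hold for both $\alpha=\mathbf 1$ and $\alpha=\alpha^-$.

**Case (S2).** Equilibria may now be nonisolated and need not persist when the data change. We first find a place where they do persist.

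Let $F(\beta,s)$ be the vector field of $[\mathbf 1,\beta]$. At a zero where $\partial_sF$ has rank $\rho$, select a nonsingular $\rho\times\rho$ submatrix of $\partial_sF$. The implicit function theorem gives a product neighborhood in which this submatrix stays nonsingular and the $\rho$ selected equations are equivalent to
$$s=\sigma(\beta,v),\qquad(\beta,v)\in B\times B'.$$
Here $B,B'$ are open balls, $v$ consists of $d-\rho$ coordinates of $s$, and $\sigma$ is $C^1$. Call $\beta\in B$ *full* if $F(\beta,\sigma(\beta,v))=0$ for all $v\in B'$. The full values form a relatively closed subset of $B$.

If this neighborhood contains a zero $(\beta,s)$ of rank $\rho$, then $\beta$ is full. To see this, consider the set of $v$ for which $\sigma(\beta,v)$ is an equilibrium of rank $\rho$. It is closed in $B'$, since the rank is at least $\rho$ throughout the neighborhood. It is open by Lemma 4: the nearby equilibria fill the graph $\sigma(\beta,\cdot)$ locally, and at each of them the tangent space of that graph lies in the kernel of the Jacobian. So the set is all of $B'$.

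For each $\rho$, countably many such neighborhoods cover the zeros of rank $\rho$. Every $\beta\in\mathbb R^2$ has an equilibrium, so it is full for one of these neighborhoods. By Baire's theorem, after shrinking $B$, there is a neighborhood in which every $\beta\in B$ is full. Fix it.

The map $\sigma:B\times B'\to Z$ is injective, because $s$ determines both $v$ and $\beta$. By the constant rank theorem, $D\sigma$ is injective at a point $(\beta^*,v^*)$ where its rank is maximal. Put $s^*=\sigma(\beta^*,v^*)$. All derivatives below are evaluated at these points.

The Jacobian $\partial_sF$ has rank $\rho$, since it annihilates $\partial_v\sigma$. The matrix $Df_0$ is obtained from it by deleting two rows, and it annihilates the image of $D\sigma$, which has dimension $d-\rho+2$. Therefore
$$\operatorname{rank}Df_0=\rho-2,\qquad\ker Df_0=\operatorname{image}D\sigma. \tag{13}$$
Near $s^*$, the set $Z$ lies in the manifold cut out by $\rho-2$ components of $f_0$ with independent gradients. The map $\sigma$ is a local diffeomorphism into that manifold, so it parametrizes all of $Z$ near $s^*$.

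Second, $s^*$ is two-sided. Differentiate the identity $f_k(1,\beta_k,\sigma(\beta,v))=0$. If $\partial f_k/\partial\beta_k$ were zero, then $\partial_sf_k$ would annihilate the image of $D\sigma$. By (13) it would lie in the row space of $Df_0$, giving $\operatorname{rank}\partial_sF<\rho$. Thus $\partial f_k/\partial\beta_k\ne0$ for $k=1,2$, and Lemma 3 applies. Its map $\beta(\cdot)$ is the first coordinate of the local inverse of $\sigma$.

Third, we compare the Jacobians $J_\alpha=DF_\alpha(s^*)$ for $\alpha\in\{\mathbf 1,\alpha^-\}$. By (12), the zeros of $F_\alpha$ near $s^*$ are the points $\sigma(\beta^*,v)$. Lemma 4 then gives $\operatorname{rank}J_\alpha=\rho$. Let $r_1^\alpha,r_2^\alpha$ be the first two rows of $J_\alpha$. A $C^1$ function that has the same sign as a nonzero linear form near the origin has, as its derivative there, a nonnegative multiple of that form. So (12) gives numbers $\mu_k^\alpha\ge0$ with
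$$r_k^\alpha\,\partial_v\sigma=0,\qquad r_k^\alpha\,\partial_\beta\sigma=-\mu_k^\alpha\,\omega_k\,(\text{row }k\text{ of }\Lambda(\alpha)). \tag{14}$$

For arbitrary rows $r_1,r_2$, let $\Pi(r_1,r_2)$ be the sum of the principal $\rho\times\rho$ minors of $-\operatorname{col}\{r_1,r_2,Df_0\}$. It is affine in each row. It vanishes if $r_1=r_2$, or if either row lies in the row space of $Df_0$, because the rank is then below $\rho$. By (13), $\Pi$ is therefore an alternating bilinear form in $r_1D\sigma$ and $r_2D\sigma$.

On rows annihilating $\partial_v\sigma$, this form equals $\kappa\det\operatorname{col}\{r_1\partial_\beta\sigma,\,r_2\partial_\beta\sigma\}$ for a constant $\kappa$ independent of $\alpha$. Lemma 4, (11) and (14) now give
$$0<\Pi(r_1^\alpha,r_2^\alpha)=\tfrac12\,\kappa\,\omega_1\omega_2\,\mu_1^\alpha\mu_2^\alpha\,\Delta(\alpha)$$
for both values of $\alpha$. Since all $\mu_k^\alpha\ge0$, this contradicts (10). ∎

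### 4.3 Example

The exceptional agent in Theorem 3 can occur. Let $m=n$, let $A$ be nonsingular, and allow all-to-all communication. Every agent other than $(1,1)$ publishes its data through two states:
$$\dot s_k=\operatorname{col}\{a_k,b_k\}-s_k .$$
Using these states in place of the corresponding data, write the first equation as $r'x=\eta$ and the other equations as $Rx=\zeta$. Let $q$ be the vector of cofactors of the first row, and put $y=R'\operatorname{adj}(RR')\zeta$. Then $q$ and $y$ are polynomials in the published states, with $Rq=0$ and $Ry=\|q\|^2\zeta$.

Agent $(1,1)$ controls one scalar $v$, with update
$$\dot v=-(r'q)\big(r'(y+vq)-\|q\|^2\eta\big).$$
The estimates are the components of $(y+vq)/\|q\|^2$, taken to be zero if $q=0$.

The equation for $v$ is affine. Its coefficients converge exponentially, and the coefficient of $v$ tends to $-(\det A)^2$. So all trajectories converge exponentially to a unique equilibrium. The estimates are smooth near this equilibrium and solve $Ax=b$ there. The Jacobian is triangular with diagonal entries $-1$ and $-(\det A)^2$, so both (S1) and (S2) hold. The total number of states is $2n^2-1$.

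## 5 Conclusion

For entrywise partitions on a network with complete cluster graph, exponential convergence can be achieved with $mn$ states, while stability in the sense of (S1) or (S2) needs at least $2mn-1$. On such networks, the second state of the algorithm in [2] is thus the cost of stability.

Three questions remain open. Theorem 3 does not cover updates that are nondifferentiable and also have nonisolated equilibria. We have not decided whether the one scalar saved in Section 4.3 can be saved by a distributed algorithm. Finally, Theorem 2 does not determine how many states convergence alone requires when the cluster graph is incomplete.

## 6 Appendix

**Proof of Lemma 1:** The state $s$ is also an equilibrium of the second instance. A cluster other than $i$ has the same estimates at $s$ in both instances, so $x$ solves both equations. Subtracting their $i$th rows gives the claim. ∎

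**Proof of Lemma 2:** The matrix $H_0=H(A,A)$ is symmetric and positive semidefinite. Its diagonal is positive because $n\ge2$. Its image is
$$V=\operatorname{image}B_A+\operatorname{image}L .$$
The image of $L$ consists of the vectors with zero sum in every cluster, so consistency gives $\bar b\in V$. Let $\rho=\dim V$.

First, we choose $\delta$. Call $\varsigma\in\{-1,1\}^N$ *attainable* if it is the sign pattern of some $v\in V$. If $u\ne0$ and $\varsigma_ku_k\ge0$ for all $k$, then $v'u>0$. Hence $u\notin V^\perp=\ker H_0$. There are finitely many patterns, so compactness gives a rational $\delta>0$ such that
$$H(\tilde A,\hat A)u\ne0 \tag{15}$$
for all such $u$ and all attainable patterns, whenever $\tilde A$ and $\hat A$ are entrywise within $2\delta$ of $A$.

Second, we separate the eigenvalues by graded weights, in the manner of Fisher and Fuller [15]. Write $H_0=CC'$, where $C\in\mathbb R^{N\times\rho}$ has rows $c_k'$. For $W=\operatorname{diag}\{w_k\}$, the nonzero eigenvalues of $H_0W$ are those of $\sum_kw_kc_kc_k'$, with multiplicities.

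Add the terms of $\rho$ independent rows one at a time, each with a sufficiently small positive rational weight. Each addition keeps the previous positive eigenvalues distinct and creates a smaller positive one. Give the remaining rows sufficiently small positive rational weights. Then $H_0W$ has $\rho$ simple positive eigenvalues.

Simple real eigenvalues stay real under small real perturbations. We may therefore choose a rational $\hat A$, entrywise within $\delta$ of $A$, such that $H=H(A,\hat A)$ gives $HW$ eigenvalues $0<\lambda_1<\dots<\lambda_\rho$. The corresponding real eigenvectors $v_1,\dots,v_\rho$ lie in $\operatorname{image}H\subseteq V$. They thus form a basis of $V$, and $e(z)=-Hz-\bar b$ maps $\mathbb R^N$ onto $V$.

Third, we fix the signs. Along the flow $\dot z=We(z)$ we have $\dot e=-HWe$, so
$$e(t)=\sum_{r=1}^\rho\theta_r\exp(-\lambda_rt)\,v_r ,$$
where $\theta$ is a surjective affine function of $z(0)$. For each $k$, some $v_r$ has a nonzero $k$th entry, because $(H_0)_{kk}>0$. Let $r(k)$ be the least such $r$. For $\theta_r=\eta^r$ with small $\eta>0$,
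$$|\theta_{r(k)}v_{r(k),k}|>\sum_{r>r(k)}|\theta_rv_{r,k}|\qquad\text{for all }k. \tag{16}$$
Condition (16) is open, and it implies that no $e_k(t)$ vanishes for $t\ge0$. Hence there is a closed cube of positive radius, with rational center $p$, such that $e(t)$ has one fixed sign pattern $\varsigma$ for all $t\ge0$ and all $z(0)$ in the cube. This pattern is attainable.

The residuals decay exponentially, uniformly over the cube. So there is a rational $K>0$ with $|z_k(t)-p_k|\le K$ along all these trajectories. Put $\tau_k=K\varsigma_k$ and $g_k=w_k/K$. Then $y=T^{-1}(z-p)$ satisfies
$$\dot y_k=g_k|e_k|>0,\qquad y_k\le1 .$$
Multiplying all $g_k$ by one small positive rational number only rescales time, and it ensures $g_k|e_k|\le1$. Choose $\varepsilon\in(0,\frac12]$ so that $p+T[-\varepsilon,\varepsilon]^N$ lies in the cube. By uniqueness, these curves include all solutions of (8).

The resulting stage accepts $A$. Every matrix it accepts is within $2\delta$ of $A$, so it is admissible by (15). ∎

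**Proof of Lemma 3:** By two-sidedness and continuity, there are signs $\omega_k$ and a closed ball $U$ centered at $s^*$ with
$$\omega_kf_k(1,\beta_k^*-1,s)<0<\omega_kf_k(1,\beta_k^*+1,s),\qquad s\in U,\quad k=1,2. \tag{17}$$
For $s\in Z\cap U$, the intermediate value theorem gives $\beta_k(s)\in(\beta_k^*-1,\beta_k^*+1)$ with $f_k(1,\beta_k(s),s)=0$. Thus $s$ is an equilibrium of $[\mathbf 1,\beta(s)]$. By Lemma 1, $\beta(s)$ is unique. The map $\beta(\cdot)$ is bounded and has a closed graph, so it is continuous.

Fix $s$ and $k$. By (10), replacing only the data of agent $k$ in $[\mathbf 1,\beta(s)]$ by $(\alpha_k,t)\in\mathcal I\times\mathbb R$ gives an instance that the algorithm solves. By Lemma 1, $f_k(\alpha_k,t,s)$ can therefore vanish only on the line
$$t=(\Lambda(\alpha)\beta(s))_k .$$
This line divides $\mathcal I\times\mathbb R$ into two convex regions, on each of which $f_k(\cdot,\cdot,s)$ has constant sign. These signs are given by (17), and by continuity $f_k$ vanishes on the line. Hence
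$$\operatorname{sign}f_k(\alpha_k,t,s)=\omega_k\operatorname{sign}\big(t-(\Lambda(\alpha)\beta(s))_k\big).$$
Taking $t=(\Lambda(\alpha)\beta^*)_k$ gives (12). ∎

**Proof of Lemma 4:** Put $s^*=0$. Let $F$ be the vector field, $\varphi_t$ its flow, and $\varphi_\infty$ the limit map near $0$. By (1),
$$\|\varphi_t(s)-\varphi_{t'}(s)\|\le2Ce^{-\lambda t}\|s\|\qquad(t'\ge t).$$
Differentiating at $0$ shows that $e^{tJ}$ converges as $t\to\infty$. So the eigenvalue zero, if present, is non-defective, and the other $\rho$ eigenvalues have negative real parts. The sum of the principal $\rho\times\rho$ minors of $-J$ is the product of its nonzero eigenvalues, which is positive.

The limit $E=\lim_{t\to\infty}e^{tJ}$ is the projection onto $\ker J$ along $\operatorname{image}J$. Near $0$, the map $\varphi_\infty$ is continuous, being a uniform limit, and its values are equilibria. Moreover,
$$\|\varphi_\infty(s)-Es\|\le\big(Ce^{-\lambda t}+\|e^{tJ}-E\|\big)\|s\|+\|\varphi_t(s)-e^{tJ}s\| .$$
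Choosing first $t$ large and then $s$ small gives $\varphi_\infty(s)=Es+o(\|s\|)$.

By the implicit function theorem, the set $\{(I-E)F=0\}$ is near $0$ a $C^1$ graph over $\ker J$. It contains all nearby equilibria. Conversely, let $v_0\in\ker J$ be small. The continuous map
$$v\mapsto v_0+v-E\varphi_\infty(v)$$
sends the closed ball of radius $2\|v_0\|$ about $0$ in $\ker J$ into itself. By Brouwer's theorem it has a fixed point $v$. Then $\varphi_\infty(v)$ is an equilibrium near $0$ with projection $v_0$, so it is the point of the graph above $v_0$. Hence the graph consists locally of equilibria, and its dimension is $d-\rho$. ∎
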